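# A Short Proof of the Approximation Theorem for Neural Operator Transformers on the Fréchet-Hölder Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) bounds the size of a two-block Transformer that approximates a Fréchet-Hölder operator uniformly on a Sobolev ball. We give a short, self-contained proof of this theorem for the same architecture and every order of smoothness. The proof places a Taylor polynomial at each point of a net and joins these polynomials by a partition of unity that three ReLU layers compute exactly. Attention is used once, to take an exact sum. The resulting bounds are stronger than the original ones: one head and feedforward depth eight suffice, and the exponent of the network size loses a logarithmic factor. The same construction shows that a least-squares Transformer attains the minimax rate $(\log n)^{-2\alpha\beta}$ up to a constant, with no $\log\log n$ factor.

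## 1 Introduction

Operator learning concerns maps between function spaces, such as the solution map of a differential equation. Once bases are fixed, such a map sends sequences to sequences, and a Transformer can be applied to it directly. Anonymous (2026), called the *source paper* below, analyzes this model for operators of smoothness $\beta$ and inputs of Sobolev regularity $\alpha$. Its main approximation result (Theorem 1 there) specifies a network size sufficient for accuracy $\epsilon$, and its statistical upper bounds rest on that result.

The original proof uses a tensor grid, whose size is exponential in the number of gridded coordinates. For $\beta>1$ it cannot grid every coordinate that matters. It therefore splits them into two groups, expands the operator in the second group, and expands each resulting coefficient again in the first. In addition, both the partition of unity and the selection of tokens by attention are only approximate, so their errors must be followed through the network. This raises two questions.

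**Q1.** Can the theorem be proved with a single Taylor expansion, and with exact localization and attention?

**Q2.** Is the $\log\log n$ gap between the source paper's statistical bounds necessary?

Our contributions are the following.

1. **Approximation analysis.** We answer Q1 positively (Theorem 1). The whole proof is Appendix B. It consists of four elementary lemmas and one estimate that combines them. It treats all $\beta>0$ together and quotes no result about neural networks.

2. **Generalization analysis.** The estimate holds for an arbitrary set of expansion points. A union of dilated nets gives the risk bound $(\log n)^{-2\alpha\beta}$ (Theorem 2), so the answer to Q2 is no.

3. **Minimax lower bound.** For completeness, we reprove the source paper's matching lower bound by a direct argument (Theorem 3).

### 1.1 Related work

**Theory of ReLU networks.** Joining local Taylor polynomials by a partition of unity is the method of Yarotsky (2017) and Schmidt-Hieber (2020). Constructions of fixed depth appear in Petersen & Voigtlaender (2018), and covers adapted to the input set in Nakada & Imaizumi (2020). Wu & Xiu (2018) detect Voronoi cells with a network that compares pairs of distances. The first two layers in our Lemma 2 are the ReLU form of this device, which also appears in Verma et al. (2026). The third layer is an additive version of the textbook telescoping construction of partitions of unity (Rudin, 1987, Theorem 2.13). Lemma 1 is a classical entropy estimate of the type studied by Kolmogorov & Tikhomirov (1959), and Lemma 3 combines polarization with linear interpolation.

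**Theory of Transformers.** The source paper selects tokens by making softmax nearly a hard maximum, as Takakura & Suzuki (2023) do. Computing a sum by attention is the idea behind the Sumformer (Alberti et al., 2023). Recently, de Feo (2026) and Hong et al. (2026) showed that Transformers on finitely many tokens can reproduce feedforward networks exactly, and used this to transfer finite-dimensional rates. Lemma 4 is an instance of that principle for sliding windows on infinite sequences. The transfer alone does not give Theorem 1, which needs a feedforward estimate in a dimension that grows with the accuracy.

**Theory of neural operators.** Cheng et al. (2026) apply Taylor's formula to Fréchet differentiable operators in encoder-decoder networks. Yan et al. (2026) use a softmax partition of unity over a net of the input set, for Hölder exponents at most one. They spend at least one token on each net point, which would exceed the window size allowed in Theorem 1. Logarithmic minimax rates under entropy conditions were obtained by Meister (2016) for functional regression, and Adcock et al. (2025) give minimax bounds for operators. We know of no earlier proof of the approximation theorem other than the source paper's. The individual devices above are known, and our contribution is the argument that combines them.

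## 2 Problem setup

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces with orthonormal bases indexed by $\mathbb Z$. The coordinate maps are isometries, so we identify both spaces with $\ell^2=\ell^2(\mathbb Z)$, whose norm is written $\|\cdot\|$. For $\alpha>0$, put

$$
|a|_\alpha^2=\sum_{i\in\mathbb Z}(1+|i|)^{2\alpha}a_i^2,\qquad \Omega_R=\{a\in\ell^2:|a|_\alpha\le R\}.
$$

Fix positive numbers $\alpha,\beta,\gamma,B_0,B_{0,\gamma}$. Let $s$ be the largest integer strictly below $\beta$, and let $q=\min\{\beta,1\}$.

**Definition 1 (Target class).** *The class $\mathcal H$ consists of the $s$ times Fréchet differentiable maps $\Psi:\ell^2\to\ell^2$ such that, for all $a,a'$ and all $0\le m\le s$,*

$$
\|\mathcal D^m\Psi(a)\|\le B_0,\qquad \|\mathcal D^s\Psi(a)-\mathcal D^s\Psi(a')\|\le B_0\|a-a'\|^{\beta-s},\qquad |\Psi(a)|_\gamma\le B_{0,\gamma}.
$$

*Derivatives are measured in the multilinear operator norm.*

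### 2.1 Transformer architecture

We keep the architecture of the source paper, including the positional encoding used in its proof.

**Embedding layer.** The coordinate $a_i$ becomes the token $\eta a_i+P_i\in\mathbb R^D$. Here $\eta$ is a parameter, $U$ is the window size, and

$$
P_i=(0,\dots,0,\cos i\phi,\sin i\phi),\qquad \phi=1/(2U+1).
$$

**Self-attention layer.** A layer with $H$ heads maps $(z_i)_{i\in\mathbb Z}$ to the tokens

$$
z_i+\sum_{h=1}^H\sum_{|j-i|\le U}\pi^{(h)}_{ij}V^{(h)}z_j,\qquad 
\big(\pi^{(h)}_{ij}\big)_j=\operatorname{Softmax}\Big(\big(\langle K^{(h)}z_j,Q^{(h)}z_i\rangle\big)_{|j-i|\le U}\Big),
$$

where $V^{(h)}\in\mathbb R^{D\times D}$ and $Q^{(h)},K^{(h)}\in\mathbb R^{D'\times D}$ with $D'\le D$.

**FNN layer.** A feedforward network (FNN) alternates affine maps with $\sigma(t)=\max\{t,0\}$. Its depth $L$ is the number of hidden layers, and its width $W$ is the size of the largest one. It has at most $S$ nonzero parameters. An FNN layer applies one such network to every token.

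A Transformer is an embedding followed by $M$ blocks, each made of an attention layer and then an FNN layer. The last FNN has scalar output. All parameters are bounded by $B$ in absolute value. Finally, outputs with $|i|>N$ are set to zero and the others are clipped to $[-\Gamma,\Gamma]$. The resulting class is denoted by $\mathcal T_{N,\Gamma}(M,D,U,H,L,W,S,B)$.

## 3 Approximation error analysis

**Theorem 1 (Main approximation result).** *Let $\Psi_0\in\mathcal H$, $R\ge1$, $\epsilon\in(0,1)$ and $\Gamma\ge B_{0,\gamma}$. Some $\bar\varphi\in\mathcal T_{N,\Gamma}(M,D,U,H,L,W,S,B)$ satisfies*

$$
\sup_{a\in\Omega_R}\|\bar\varphi(a)-\Psi_0(a)\|\le\epsilon,
$$

*with*

$$
M=2,\qquad H=1,\qquad L=8,\qquad \max\{D,U,N\}\lesssim\max\Big\{\Big(\frac{R}{\epsilon^{1/q}}\Big)^{1/\alpha},\ \epsilon^{-1/\gamma}\Big\},
$$

$$
\log\max\{W,S\}\lesssim\Big(\frac{R}{\epsilon^{1/\beta}}\Big)^{1/\alpha},\qquad \log B\lesssim1+\log\frac R\epsilon .
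$$

*The implied constants depend only on $\alpha,\beta,\gamma,B_0,B_{0,\gamma}$.*

The proof is in Appendix B. This statement contains Theorem 1 of the source paper. The bounds printed there involve $\log(R/\epsilon)$, which vanishes as $R/\epsilon\to1$. We read that factor as $\lambda=1+\log(R/\epsilon)$, the form used in its Appendix C.3. The bounds on $M,D,U,N,B$ are then the same in both theorems. With $X=(R\epsilon^{-1/\beta})^{1/\alpha}$, the other bounds and the two proofs compare as follows.

| | Source paper | This paper |
|---|---|---|
| Heads | of order $U$ | $1$ |
| Depth | $O(X\lambda^2)$ | $8$ |
| $\log\max\{W,S\}$ | $O(X\lambda)$ | $O(X)$ |
| Taylor expansions | two nested levels, with $\beta\le1$ treated separately | one level for all $\beta$ |
| Partition of unity | approximated by deep product networks | exact |
| Attention | two approximate hard maxima | one exact sum |

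One expansion suffices because the size of a net of $\Omega_R$ depends on its mesh and not on how many coordinates the network reads. Mesh $\epsilon^{1/\beta}$ requires $e^{O(X)}$ points. Reading more coordinates only lengthens each Taylor polynomial by a polynomial factor, which is negligible next to $e^{O(X)}$. The same width budget lets us multiply numbers by plain linear interpolation.

## 4 Generalization error analysis

Consider $n$ independent observations $y_i=\Psi_0(x_i)+\varepsilon_i$, where $\Psi_0\in\mathcal H$. The inputs have a law $\nu$ in

$$
\mathcal P_\alpha(\kappa)=\{\nu:\mathbb E_{x\sim\nu}\exp(|x|_\alpha/\kappa)\le2\}.
$$

The noise variables are i.i.d., centered and independent of the inputs, with $\mathbb E\|\varepsilon_i\|^2\le2\kappa_\varepsilon^2$. This moment bound follows from the source paper's assumption $\mathbb E\exp(\|\varepsilon_i\|/\kappa_\varepsilon)\le2$.

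For $W\ge4N+4$, abbreviate

$$
\mathcal T[N,W,B]=\mathcal T_{N,\Gamma}\big(2,\ 4N+4,\ 2N,\ 1,\ 8,\ W,\ 9W(W+1),\ B\big).
$$

The value $S=9W(W+1)$ imposes no restriction, since an FNN of depth eight has nine affine maps. Take $\Gamma=\max\{1,B_{0,\gamma}\}$ and

$$
k=\lfloor c\log n\rfloor,\qquad N=\big\lceil\max\{k^{1/\alpha+\beta/q},k^{\alpha\beta/\gamma}\}\big\rceil,\qquad W=\lceil n^{1/8}\rceil,
$$

where $c>0$ depends only on $\alpha,\beta,\gamma,B_0,B_{0,\gamma}$ and is fixed in Appendix C.2. Choose $n_1$ so that $k\ge1$ and $W\ge4N+4$ for all $n\ge n_1$. Let $\Pi^k$ clip each input coordinate to $[-k,k]$, and define

$$
\mathcal T_n=\{\varphi\circ\Pi^k:\varphi\in\mathcal T[N,W,W]\},\qquad 
\hat\Psi_n\in\operatorname*{arg\,min}_{\varphi\in\mathcal T_n}\sum_{i=1}^n\|\varphi(x_i)-y_i\|^2 .
$$

The criterion is continuous on a compact parameter set, and we take a measurable minimizer. This is the source paper's estimator with different choices of the network sizes and the clipping radius.

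**Theorem 2 (Upper bound of generalization error).** *There is a constant $C$, depending only on $\alpha,\beta,\gamma,B_0,B_{0,\gamma},\kappa,\kappa_\varepsilon$, such that in the model above*

$$
\mathbb E\|\hat\Psi_n-\Psi_0\|_{L^2(\nu)}^2\le C(\log n)^{-2\alpha\beta}\qquad(n\ge n_1).
$$

The source paper's bound is larger by the factor $(\log\log n)^{2\beta(\alpha+1)}$. Part of that factor comes from $\lambda$, which Theorem 1 removes. The rest comes from requiring one accuracy on a ball of growing radius. We instead allow the error at $a$ to grow like $(1+|a|_\alpha)^\beta$, which has a bounded second moment. The proof is in Appendix C.

**Theorem 3 (Minimax lower bound).** *There is $c_0>0$, depending only on $\alpha,\beta,B_0,B_{0,\gamma},\kappa$, such that for every $n\ge2$, every noise law and every measurable estimator $\hat\Psi$,*

$$
\sup_{\Psi_0\in\mathcal H,\ \nu\in\mathcal P_\alpha(\kappa)}\mathbb E\|\hat\Psi-\Psi_0\|_{L^2(\nu)}^2\ge c_0(\log n)^{-2\alpha\beta}.
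$$

The rate and the family of bump functions are those of the source paper. In Appendix D we replace its testing argument by the classical observation that a random label at an unobserved point cannot be predicted (Devroye et al., 1996, Chapter 7).

## 5 Conclusions

The approximation theorem follows from a net, an exact partition of unity and one Taylor expansion at each net point. This proof also gives fixed depth, a single head and the exact order of the minimax risk. We have not revisited the source paper's extension to observations on random grids.

## A Supporting definitions

Constants denoted by $C$ or hidden in $\lesssim$ depend only on $\alpha,\beta,\gamma,B_0,B_{0,\gamma}$. In Appendix C they may also depend on $\kappa,\kappa_\varepsilon$, and in Appendix D on $\kappa$. The word "weights" includes biases.

Let $a_{\le N}$ be the sequence obtained from $a$ by setting the entries with $|i|>N$ to zero. We identify such sequences with vectors in $\mathbb R^{2N+1}$. From the definition of the Sobolev norm,

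$$
\|a-a_{\le N}\|\le(N+1)^{-\alpha}|a|_\alpha, \tag{1}
$$

and likewise with $\gamma$ in place of $\alpha$. Every $\Psi\in\mathcal H$ satisfies

$$
\|\Psi(z+h)-\Psi(z)\|\le B_0\|h\|^q,\qquad 
\Big\|\Psi(z+h)-\sum_{m=0}^s\frac{\mathcal D^m\Psi(z)[h^m]}{m!}\Big\|\le B_0\|h\|^\beta. \tag{2}
$$

For $s=0$, both inequalities are the Hölder condition. For $s\ge1$, the first is the mean value inequality. The second follows by writing the Taylor remainder as

$$
\int_0^1\frac{(1-t)^{s-1}}{(s-1)!}\big(\mathcal D^s\Psi(z+th)-\mathcal D^s\Psi(z)\big)[h^s]\,dt.
$$

The identity $t=\sigma(t)-\sigma(-t)$ carries a number through a hidden layer using two neurons. We can therefore increase the depth of an FNN and run FNNs in parallel. By inserting one such layer, we can also compose FNNs of depths $L_1,L_2$ into one of depth $L_1+L_2+1$. None of these operations increases a weight bound that is at least one. Widths can be increased by adding neurons with zero weights.

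## B Approximation error analysis

### B.1 Four elementary lemmas

**Lemma 1 (Net).** *For each integer $k\ge1$ there is $Z_k\subset\Omega_1$ with $|Z_k|\le(3e^\alpha)^{2k}$ and $\operatorname{dist}(a,Z_k)\le2k^{-\alpha}$ for all $a\in\Omega_1$.*

*Proof.* Put $\delta=k^{-\alpha}$. The elements of $\Omega_1$ supported on $|i|<k$ form an ellipsoid $E\subset\mathbb R^{2k-1}$ with semi-axes $(1+|i|)^{-\alpha}\ge\delta$. Let $Z_k$ be a maximal $\delta$-separated subset of $E$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $E+\frac12E=\frac32E$. Comparing volumes gives

$$
|Z_k|\le\prod_{|i|<k}3\Big(\frac{k}{1+|i|}\Big)^\alpha\le9^k\Big(\frac{k^k}{k!}\Big)^{2\alpha}\le(3e^\alpha)^{2k}.
$$

By (1), each $a\in\Omega_1$ is within $\delta$ of $E$. By maximality, each point of $E$ is within $\delta$ of $Z_k$. □

**Lemma 2 (Exact partition of unity).** *Let $z_1,\dots,z_J\in\mathbb R^d$ have norm at most $R$, where $R\ge1$, and let $\delta>0$. There is an FNN $x\mapsto(w_1,\dots,w_J)$ of depth $3$, width $J^2$ and weight bound $\max\{4R^2,\delta^{-2}\}$ such that, for every $x\in\mathbb R^d$,*

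$$
w_j\ge0,\qquad\sum_jw_j=1,\qquad w_j>0\ \Longrightarrow\ \|x-z_j\|\le\min_l\|x-z_l\|+\delta .
$$

*Proof.* The three hidden layers are

$$
h_{jl}=\sigma\big(\|x-z_j\|^2-\|x-z_l\|^2\big),\qquad u_j=\sigma\Big(1-\delta^{-2}\sum_lh_{jl}\Big),\qquad v_j=\sigma(1-u_1-\dots-u_j).
$$

The argument of $h_{jl}$ equals $2\langle x,z_l-z_j\rangle+\|z_j\|^2-\|z_l\|^2$, so it is affine in $x$. The outputs are $w_j=v_{j-1}-v_j\ge0$, with $v_0=1$.

A nearest point $z_j$ has $u_j=1$. Hence $v_J=0$ and $\sum_jw_j=1$. If $w_j>0$, then $u_j>0$, so $\|x-z_j\|^2<\|x-z_l\|^2+\delta^2$ for every $l$. □

**Lemma 3 (Products).** *For integers $m,p\ge1$, some FNN of depth $1$ and width $2^mp$, with zero output bias and weight bound $C_m$, approximates $\xi_1\cdots\xi_m$ on $[-1,1]^m$ within $C_m/p$. The constant $C_m$ depends only on $m$.*

*Proof.* We use the polarization identity

$$
\xi_1\cdots\xi_m=\frac1{2^mm!}\sum_{\theta\in\{\pm1\}^m}\theta_1\cdots\theta_m\,\langle\theta,\xi\rangle^m .
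$$

It holds because only the monomials containing every index exactly once survive the sum over signs.

On $[-m,m]$, the function $t^m$ is $m^m$-Lipschitz. Its piecewise linear interpolant at the nodes $t_l=-m+2ml/p$, $0\le l\le p$, therefore has error at most $2m^{m+1}/p$. The interpolant equals $(-m)^m+\sum_{l<p}c_l\sigma(t-t_l)$ with $|c_l|\le2m^m$. Substitute it for the $m$-th power in the identity. The constant term cancels because $\sum_\theta\theta_1\cdots\theta_m=0$. □

**Lemma 4 (Exact realization).** *Let $N\ge1$, $d=2N+1$ and $A\ge1$. Let $F:\mathbb R^d\to\mathbb R^d$ be an FNN of depth $L$, width $W$ and weight bound $B$. There is an unclipped Transformer $\varphi$ with $M=2$, $H=1$, $U=2N$, $D=4N+4$, depth $L+3$, width $\lesssim W+N$ and weights $\lesssim B+AN$, such that*

$$
\varphi(a)_{\le N}=F(a_{\le N})\quad\text{whenever}\quad\|a\|_\infty\le A\ \text{ and }\ \|F(a_{\le N})\|_\infty\le A .
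$$

*Proof.* Let $t_i=\sin i\phi$ be the last coordinate of $P_i$, where $\phi=1/(4N+1)$. For $|i|\le3N$ we have $|i\phi|<1$. Since $\cos1>1/2$, these $t_i$ are at least $\phi/2$ apart. With $\Lambda=2A/\phi$, define for $|j|\le N$

$$
G_j(y,t)=\sigma(y-\Lambda|t-t_j|)-\sigma(-y-\Lambda|t-t_j|).
$$

As $|u|=\sigma(u)+\sigma(-u)$, this is an FNN of depth $2$, width $4$ and weight bound $\Lambda$. It satisfies

$$
G_j(y,t_i)=y\,\mathbb 1\{i=j\}\qquad(|y|\le A,\ |i|\le3N). \tag{3}
$$

*First block.* Take $\eta=(1,0,\dots,0)$ and zero attention matrices, so that the attention layer is the identity. The FNN reads $a_i$ and $t_i$ from token $i$ and returns

$$
\big((G_j(a_i,t_i))_{|j|\le N},\ 0,\ 0,\ t_i\big)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R=\mathbb R^D .
$$

*Second block.* Take zero query and key matrices, and let $V(b,x,u,t)=(0,(2U+1)b,0,0)$. The attention weights are uniform, so the second component of each token becomes the sum of the first components over its window. For $|i|\le N$, that window contains $[-N,N]$ and lies in $[-3N,3N]$. By (3), the sum is exactly $a_{\le N}$. The last FNN is

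$$
(b,x,u,t)\mapsto\sum_{|j|\le N}G_j(F_j(x),t).
$$

By (3) again, it returns $F_i(a_{\le N})$ at token $i$. The size bounds follow from the composition rules of Appendix A. □

### B.2 Key operator approximation result

**Proposition 1.** *Let $\Psi_0\in\mathcal H$, $\Gamma\ge B_{0,\gamma}$, $R\ge1$ and $\delta\in(0,1]$, and let $Z\subset\Omega_R$ have $J\ge1$ points. Put*

$$
N=\big\lceil\max\{(R\delta^{-\beta/q})^{1/\alpha},\delta^{-\beta/\gamma}\}\big\rceil,\qquad C_0=2B_0+B_{0,\gamma}+1.
$$

*There is $\bar\varphi\in\mathcal T[N,W,B]$, with $W\le(2JR/\delta)^C$ and $B\le(2R/\delta)^C$, such that*

$$
\|\bar\varphi(a)-\Psi_0(a)\|\le C_0\big(\operatorname{dist}(a,Z)+\delta\big)^\beta\qquad\text{for all }a\in\Omega_R .
$$

*Proof.* Let $d=2N+1$ and define $\Phi:\mathbb R^d\to\mathbb R^d$ by $\Phi(x)=\Psi_0(x)_{\le N}$. This is a restriction of $\Psi_0$ followed by an orthogonal projection, so it inherits the derivative bounds and (2). For $a\in\Omega_R$, write $x=a_{\le N}$ and $\rho=\operatorname{dist}(a,Z)$.

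**Step 1. Truncate.** By (1), (2) and the choice of $N$,

$$
\begin{aligned}
\|\Psi_0(a)-\Phi(x)\|&\le\|\Psi_0(a)-\Psi_0(x)\|+\|\Psi_0(x)-\Phi(x)\|\\
&\le B_0(RN^{-\alpha})^q+B_{0,\gamma}N^{-\gamma}\le(B_0+B_{0,\gamma})\delta^\beta .
\end{aligned}\tag{4}
$$

**Step 2. Join the Taylor polynomials.** Let $z_1,\dots,z_J\in\mathbb R^d$ be the truncations of the points of $Z$. Truncation does not increase distances, so $\min_j\|x-z_j\|\le\rho$. Let $T_j$ be the Taylor polynomial of $\Phi$ of degree $s$ at $z_j$, and take $w_j$ from Lemma 2. By (2),

$$
\Big\|\Phi(x)-\sum_jw_jT_j(x)\Big\|\le\sum_jw_j\,B_0\|x-z_j\|^\beta\le B_0(\rho+\delta)^\beta. \tag{5}
$$

**Step 3. Replace the products.** Put $\xi_j=(x-z_j)/(2R)\in[-1,1]^d$. Then

$$
\sum_jw_jT_j(x)=\sum_{j=1}^J\sum_{m=0}^s\sum_{i_1,\dots,i_m}\frac{(2R)^m}{m!}\,\partial_{i_1}\cdots\partial_{i_m}\Phi(z_j)\ \,w_j\,\xi_{j,i_1}\cdots\xi_{j,i_m}.
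$$

There are at most $J(d+1)^s$ terms. Each is a fixed vector of norm at most $B_0(2R)^s$, multiplied by at most $s+1$ numbers in $[-1,1]$. Replace each product by its own copy of the network in Lemma 3, with

$$
p=\lceil CJ(d+1)^sR^s\delta^{-\beta}\rceil.
$$

For $C$ large enough, this changes the sum by at most $\delta^\beta$ in norm. Composing with the depth-three network $x\mapsto(w_j,\xi_j)_{j\le J}$ gives an FNN $F$ of depth $5$. By (4) and (5),

$$
\|F(x)-\Psi_0(a)\|\le C_0(\rho+\delta)^\beta. \tag{6}
$$

The width of $F$ is $\lesssim J^2+Jd+J(d+1)^sp$. The copies share no neurons and have no output bias, so their weights are never added together. The weights of $F$ are thus $\lesssim R^2+\delta^{-2}+R^s$, independently of $J$.

**Step 4. Pass to a Transformer.** Since $\rho+\delta\le3R$, inequality (6) shows that $\|a\|_\infty$ and $\|F(x)\|_\infty$ are at most $A=R+B_0+C_0(3R)^\beta$. Apply Lemma 4 with this $A$ and clip the output to obtain $\bar\varphi$, which has depth $8$. Every coordinate of $\Psi_0(a)$ lies in $[-\Gamma,\Gamma]$, so clipping $F(x)$ does not increase the error (6). Finally, $d$ and $A$ are at most $(2R/\delta)^C$, which gives the bounds on $W$ and $B$. □

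### B.3 Proof of Theorem 1

*Proof.* Apply Proposition 1 with

$$
\delta=\tfrac13(\epsilon/C_0)^{1/\beta},\qquad k=\lceil(R/\delta)^{1/\alpha}\rceil,\qquad Z=RZ_k .
$$

By Lemma 1, $\operatorname{dist}(a,Z)\le2Rk^{-\alpha}\le2\delta$ on $\Omega_R$. The error is therefore at most $C_0(3\delta)^\beta=\epsilon$.

Since $\delta^\beta$ is a constant multiple of $\epsilon$, the numbers $N$, $U=2N$, $D=4N+4$ and $B$ obey the stated bounds. Lastly, $S=9W(W+1)$ and

$$
\log W\lesssim\log|Z_k|+\log(2R/\delta)\lesssim k\lesssim(R\epsilon^{-1/\beta})^{1/\alpha}.\qquad\square
$$

## C Generalization error analysis

### C.1 Stochastic error

The target rate is logarithmic, so a crude uniform deviation bound is enough.

**Lemma 5 (Oracle inequality).** *For $n\ge n_1$,*

$$
\mathbb E\|\hat\Psi_n-\Psi_0\|^2_{L^2(\nu)}\le\inf_{\varphi\in\mathcal T_n}\|\varphi-\Psi_0\|^2_{L^2(\nu)}+CNn^{-1/4}.
$$

*Proof.* **Step 1. Cover the class.** Note that $W\ge\max\{D,2U+1,k,8\}$. After padding matrices with zeros, $\mathcal T_n$ is parametrized by a cube $[-W,W]^m$ with $m\lesssim W^2$.

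A network is evaluated in a fixed number of stages, starting from the parameters, the clipped inputs and the positional encoding. At each stage, a new number has one of two forms:

- a sum of at most $W+1$ terms, each an earlier number or a product of two earlier numbers;
- a ReLU, a clip or a softmax coordinate of earlier numbers.

Maps of the second kind are $1$-Lipschitz in the maximum norm. For softmax, this follows from $\sum_j|\partial_j\pi_i|=2\pi_i(1-\pi_i)\le1$.

Suppose all earlier numbers are bounded by $\Theta\ge W$ and are $\Theta$-Lipschitz in the parameters for the maximum norm. Then the new numbers have both properties with constant $2(W+1)\Theta^2\le\Theta^4$. We may start with $\Theta=W$. By induction, and since there are $2N+1\le W$ outputs, the vector $\varphi(a)$ is $W^C$-Lipschitz in the parameters, uniformly in $a$.

A grid on the cube now gives a $1/n$-cover of $\mathcal T_n$ in the norm $\sup_a\|\varphi(a)\|$. Its cardinality $\mathcal N$ satisfies

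$$
\log(2\mathcal N)\lesssim W^2\log(Wn)\lesssim\sqrt n .
$$

**Step 2. Bound the deviation.** Let $\ell_\varphi(x,y)=\|\varphi(x)\|^2-2\langle\varphi(x),y\rangle$, and write $\mathbb E_n$ for the sample mean. The estimator minimizes $\mathbb E_n\ell_\varphi$, while

$$
\mathbb E\ell_\varphi=\|\varphi-\Psi_0\|^2_{L^2(\nu)}-\|\Psi_0\|^2_{L^2(\nu)}.
$$

Its risk therefore exceeds the infimum by at most $2\sup_\varphi|\mathbb E_n\ell_\varphi-\mathbb E\ell_\varphi|$.

Every network satisfies $\|\varphi(x)\|\le b:=\Gamma\sqrt{2N+1}$. Hence

$$
|\ell_\varphi|\le\bar\ell:=b^2+2b\|y\|,\qquad|\ell_\varphi-\ell_{\varphi'}|\le2(b+\|y\|)\sup_a\|\varphi(a)-\varphi'(a)\|,
$$

and $\mathbb E\bar\ell^{\,2}\lesssim N^2$. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013, Lemma 11.4 and Section 2.5) give, for any $\mathcal N$ functions with $|f|\le\bar\ell$,

$$
\mathbb E\max_f|\mathbb E_nf-\mathbb Ef|\le2\sqrt{2\log(2\mathcal N)\,\mathbb E\bar\ell^{\,2}/n}.
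$$

For the losses of the cover, the right side is $\lesssim Nn^{-1/4}$. Passing from the cover to $\mathcal T_n$ adds at most $4(b+\mathbb E\|y\|)/n\lesssim N/n$. □

### C.2 Proof of Theorem 2

*Proof.* Apply Proposition 1 with

$$
R=k,\qquad\delta=k^{-\alpha},\qquad Z=\bigcup_{m=1}^kmZ_k\subset\Omega_k.
$$

Its cutoff $N$ is the one in Section 4. Since $|Z|\le k(3e^\alpha)^{2k}$, the width and weights of $\bar\varphi$ are at most $e^{C_1k}$, where $C_1$ depends only on $\alpha,\beta,\gamma,B_0,B_{0,\gamma}$. Fix $c=1/(8C_1)$. Then $e^{C_1k}\le W$, so $\bar\varphi\circ\Pi^k\in\mathcal T_n$.

Let $a\in\Omega_k$. Then $\Pi^ka=a$, and $a\in\Omega_m$ for some integer $1\le m\le\min\{k,1+|a|_\alpha\}$. Lemma 1 gives $\operatorname{dist}(a,Z)\le2m\delta$. Consequently,

$$
\|\bar\varphi(\Pi^ka)-\Psi_0(a)\|\le C_0\,3^\beta(1+|a|_\alpha)^\beta k^{-\alpha\beta}.
$$

Outside $\Omega_k$, the squared error is $\lesssim N$ because the output is clipped. By Markov's inequality, that region has probability at most $2e^{-k/\kappa}$. The exponential moment also gives $\mathbb E(1+|x|_\alpha)^{2\beta}\lesssim1$. As $N$ is bounded by a polynomial in $k$,

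$$
\|\bar\varphi\circ\Pi^k-\Psi_0\|^2_{L^2(\nu)}\lesssim k^{-2\alpha\beta}+Ne^{-k/\kappa}\lesssim k^{-2\alpha\beta}.
$$

Finally, $k\asymp\log n$ and $Nn^{-1/4}\lesssim(\log n)^{-2\alpha\beta}$. Lemma 5 completes the proof. □

## D Minimax lower bound

*Proof of Theorem 3.* **Step 1. Choose the input law.** Put $k=\lceil\log_2(2n)\rceil$, $\rho=\min\{1,\kappa\log2\}$ and $\tau=\rho k^{-\alpha}/2$. The Euclidean ball of radius $2\tau$ in the coordinates $0,\dots,k-1$ lies in $\Omega_\rho$. The balls of radius $\tau$ around a maximal $\tau$-separated subset cover it, so that subset has at least $2^k\ge2n$ points. Let $\nu$ be uniform on $2n$ of them, $z_1,\dots,z_{2n}$. Since $e^{\rho/\kappa}\le2$, we have $\nu\in\mathcal P_\alpha(\kappa)$.

**Step 2. Choose the operators.** Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1/9,1/9]$ with $\chi(0)=1$. The function $h(x)=\chi(\|x\|^2)$ is supported in the ball of radius $1/3$. By the chain rule, each of its Fréchet derivatives is bounded. Let $e_0$ be the basis vector of index zero. For $\theta\in\{\pm1\}^{2n}$, set

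$$
\Psi_\theta(x)=\Delta\sum_{j=1}^{2n}\theta_j\,h\Big(\frac{x-z_j}\tau\Big)e_0,\qquad\Delta=c_1\tau^\beta .
$$

The summands have disjoint supports. Thus $|\Psi_\theta(x)|_\gamma\le c_1$ and $\|\mathcal D^m\Psi_\theta(x)\|\le Cc_1\tau^{\beta-m}$ for $m\le s+1$. The cases $m=s$ and $m=s+1$ give

$$
\|\mathcal D^s\Psi_\theta(x)-\mathcal D^s\Psi_\theta(x')\|\le Cc_1\tau^{\beta-s}\min\Big\{2,\frac{\|x-x'\|}\tau\Big\}\le2Cc_1\|x-x'\|^{\beta-s}.
$$

As $\tau\le1$, all $\Psi_\theta$ belong to $\mathcal H$ once $c_1>0$ is small enough in terms of $\beta,B_0,B_{0,\gamma}$.

**Step 3. Average over the signs.** Draw $\theta$ uniformly, generate the sample from $\Psi_\theta$, and draw an independent test input $x\sim\nu$. With probability at least $1/2$, $x$ is a point $z_j$ that does not occur among the training inputs. On this event, $\theta_j$ is still uniform given $x$ and the sample. Since $\Psi_\theta(z_j)=\Delta\theta_je_0$, the conditional mean squared error is $\|\hat\Psi(x)\|^2+\Delta^2\ge\Delta^2$. Some $\theta$ therefore has risk at least

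$$
\Delta^2/2\gtrsim k^{-2\alpha\beta}\gtrsim(\log n)^{-2\alpha\beta}.\qquad\square
$$
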